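# A Two-Fifths Law for Bid–Ask Martingale Optimal Transport in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bid–Ask Martingale Optimal Transport (BAMOT) maximizes the price of a claim over all martingales whose call prices lie between given bid and ask quotes. We study the case where an entire volatility surface is quoted, and determine how fast the value converges to its frictionless limit as the spread $\varepsilon$ vanishes. For payoffs that are Lipschitz in the Skorokhod metric, the worst-case premium is of exact order $\varepsilon^{2/5}$. This holds around every regular mid surface, including the Black–Scholes surface. In particular, the square-root rate known for one maturity fails for a continuum of maturities. The upper bound comes from a pathwise construction that deforms any martingale calibrated within the spread into an exactly calibrated one. The lower bound comes from a model whose small jumps are synchronized with a traveling wave.

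## 1. Introduction

Martingale Optimal Transport (MOT) [2, 7] computes model-free price bounds by optimizing over martingales with prescribed marginals. Prescribing a marginal presumes that each call of that maturity has a single price. Liang, Nutz, Sheng and Tissot-Daguette [14] relaxed this by confining the marginal between a bid and an ask marginal in convex order. For one maturity, they showed that a spread $\varepsilon$ raises the price of a bounded-variation payoff by $O(\sqrt\varepsilon)$ when the mid density is bounded. They left open the rate for several maturities and the passage to continuous time.

We consider the problem in which all maturities up to a horizon $T$ are quoted. How much can a path-dependent claim gain from the freedom that the spread leaves at every strike and every date?

### 1.1 Bid and Ask Surfaces

Assume zero carry and spot price $1$. Let $c(K,t)$ be the mid price of the call with strike $K$ and maturity $t$. We take the bid and ask surfaces
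$$c^{\rm b}(K,t)=c(K,e^{-\varepsilon}t),\qquad c^{\rm a}(K,t)=c(K,e^{\varepsilon}t).$$
For the Black–Scholes surface with volatility $\sigma$, their implied volatilities are $\sigma e^{\mp\varepsilon/2}$. On compact sets of positive strikes and maturities, the price spread is of order $\varepsilon$. Our upper bounds also apply to any narrower band containing $c$.

### 1.2 Primal Formulation

A *model* is the law $\mathbb Q$ of a nonnegative càdlàg martingale $(X_t)_{t\le T}$ with $X_0=1$. Write $c^{\mathbb Q}(K,t)=\mathbb E_{\mathbb Q}(X_t-K)^+$ and set
$$\mathcal Q_\varepsilon=\{\mathbb Q\mid c^{\rm b}\le c^{\mathbb Q}\le c^{\rm a}\text{ on }\mathbb R_+\times[0,T]\},\qquad P_\varepsilon(H)=\sup_{\mathbb Q\in\mathcal Q_\varepsilon}\mathbb E_{\mathbb Q}[H(X)].$$
Thus $P_0$ is the value of MOT with a full family of marginals. Models may have jumps and arbitrary path dependence.

### 1.3 Contributions

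Our main result, Theorem 2.3, states that
$$\sup_{\operatorname{Lip}(H)\le1}\big(P_\varepsilon(H)-P_0(H)\big)\asymp\varepsilon^{2/5}.$$
The underlying statement concerns models. Every martingale that fits the surface within the spread can be made to fit it exactly by moving its paths an expected distance $O(\varepsilon^{2/5})$, and some martingales require this much.

The exponent arises as follows. Randomizing a model by $\delta$ in price and in time costs $\delta$. It leaves an oscillating error of size $\varepsilon/\delta^2$ in the marginal densities. To remove that error, we give a fraction of order $\varepsilon/\delta^2$ of the paths about $1/\delta$ extra jumps of size $\delta$. The *values* of these jumps are independent of the model, so they displace a path by only $\sqrt\delta$. Their *times* depend on the current price, and can be chosen to cancel the error. The total cost is
$$\delta+\frac{\varepsilon}{\delta^2}\sqrt\delta,$$
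which is smallest for $\delta\asymp\varepsilon^{2/5}$. Section 4 shows that no other method does better.

The same construction gives every exponent below $4/9$ for discretely monitored and lookback payoffs (Theorem 2.4). It also gives a rate for the convergence of MOT with $n$ marginals to MOT with all marginals (Corollary 2.5).

### 1.4 Related Literature

The closest work is [14], whose rates concern a single maturity. Stability of MOT in two marginals was established in [1, 3, 18]. Quantitative results under additional assumptions appear in [8] and, recently, in [5, 16]. These works prescribe finitely many marginals.

Payoffs that are regular in the Skorokhod metric are the setting of the duality theory in [6]; see also [9]. Approximate calibration in continuous time appears in [12]. Problems with a full family of marginals are studied in [4, 9, 10, 13], where limits of finitely constrained problems are taken without rates. Lowther [15] proved that one distinguished calibrated martingale depends continuously on the call surface, whereas we must recalibrate every martingale. We know of no earlier rate for the value of MOT under perturbation of a continuum of marginals.

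Lemma 3.1 completes a given process by a complementary one that absorbs the mismatch in the marginals. This idea appears in Hobson's construction of fake exponential Brownian motion [11], and we use a localized version of it.

### 1.5 Notation

We write $\|\cdot\|$ for the supremum norm on $[0,T]$ and $\preceq$ for convex order. We use Strassen's theorem [17] in the following form. If two finite measures on $\mathbb R_+$ have equal mass and equal finite first moment, and their call functions are ordered, then a martingale kernel maps the smaller to the larger.

Martingales on adjacent time intervals that have the same marginal at the common endpoint can be *concatenated*, by making them conditionally independent given that value. The result is a martingale.

Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, never depend on $\varepsilon$ or on the model. Throughout, $\varepsilon$ is sufficiently small.

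**Organization.** Section 2 states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes. Appendix A contains three elementary lemmas.

## 2. Bid–Ask MOT in Continuous Time

### 2.1 The Mid Surface

**Assumption 2.1.** The function $c$ is the call surface of a positive martingale on $[0,2T]$, started at $1$, with marginals $\mu_t$. It is smooth on $(0,\infty)\times(0,2T]$, with density $p=c_{KK}>0$. For some $L\ge1$:

1. $L^{-1}\le c_t/(K^2p)\le L$.
2. $\mu_t(|\log x|>z\sqrt t)\le Le^{-z^2/L}$ for all $z\ge0$.
3. For $f\in\{p,c_t\}$ and $m\in\{1,2\}$,
$$|(t\partial_t)^mf|+|(\sqrt t\,K\partial_K)^mf|\le L\big(1+|\log K|/\sqrt t\big)^Lf.$$

This assumption is in force throughout.

**Remark 2.2.** The first condition bounds the local volatility. The Black–Scholes surface satisfies all three conditions by direct differentiation. They are preserved by finite mixtures, so log-normal mixtures with a common forward are covered. No regularity is imposed on the models in $\mathcal Q_\varepsilon$.

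### 2.2 Payoffs

Fix monitoring dates $0<T_1<\dots<T_N=T$. Let $\lambda$ range over the increasing homeomorphisms of $[0,T]$ that fix these dates. For càdlàg paths $x,y$, put
$$d_0(x,y)=\inf_\lambda\|x\circ\lambda-y\|,\qquad d_1(x,y)=\inf_\lambda\big(\|x\circ\lambda-y\|+\|\lambda-\mathrm{id}\|\big),$$
$$d(x,y)=d_1(x,y)+\Big|\int_0^T(x_t-y_t)\,dt\Big|.$$
For $N=1$, the metric $d_1$ is the usual Skorokhod metric $d_S$. In general, $d_S\le d$.

Payoffs are measurable. Lipschitz functions of $x_{T_1},\dots,x_{T_N}$, $\sup x$ and $\inf x$ are $d_0$-Lipschitz. The larger class of $d$-Lipschitz payoffs also contains Asian options and all $d_S$-Lipschitz payoffs.

### 2.3 Main Results

**Theorem 2.3 (Two-Fifths Law).** There is $C<\infty$ such that, for all small $\varepsilon$,
$$C^{-1}\varepsilon^{2/5}\le\sup_{\operatorname{Lip}_d(H)\le1}\big(P_\varepsilon(H)-P_0(H)\big)\le C\varepsilon^{2/5}.$$
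More precisely:

(i) Every $X$ with law in $\mathcal Q_\varepsilon$ can be coupled with some $Y$ with law in $\mathcal Q_0$ so that $\mathbb E\,d(X,Y)\le C\varepsilon^{2/5}$.

(ii) The lower bound holds already for payoffs with $|H|\le1$ and $\operatorname{Lip}_{d_S}(H)\le1$.

(iii) For every positive function $R(\varepsilon)=o(\varepsilon^{2/5})$, there is one such payoff, independent of $\varepsilon$, with
$$\limsup_{\varepsilon\downarrow0}\frac{P_\varepsilon(H)-P_0(H)}{R(\varepsilon)}=\infty.$$

**Theorem 2.4.** For every $\alpha<4/9$ and all small $\varepsilon$,
$$0\le P_\varepsilon(H)-P_0(H)\le C_\alpha\operatorname{Lip}_{d_0}(H)\,\varepsilon^\alpha.$$

**Corollary 2.5.** Let $P^{(n)}$ be the value of MOT when $\mu_t$ is prescribed only at the maturities $Tn^{-j/n}$, $0\le j\le n$. For all large $n$,
$$0\le P^{(n)}(H)-P_0(H)\le C\operatorname{Lip}_d(H)\,(n^{-1}\log n)^{2/5}.$$

## 3. Convergence to Classical MOT

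We first show that exact calibration follows once a model is nearly dominated by the mid surface away from the wings. We then deform an arbitrary model in $\mathcal Q_\varepsilon$ until it has this property.

### 3.1 Completing a Dominated Model

**Lemma 3.1.** Let $0<s_0<\dots<s_m=T$ and $\zeta\in(0,1)$, and let $I_1,\dots,I_m$ be bounded open intervals. Let $Z$ be a model with marginals $\mu^Z_t$ and call surface $c^Z$. Suppose that, for each $n$ and for $t\in[s_{n-1},s_n]$,

- $\mu_t\ge(1-\zeta)\mu_t^Z$ on $I_n$;
- $c(K,t)-(1-\zeta)c^Z(K,t)$ is nondecreasing in $t$ for each $K\in I_n$.

Let $\varphi_n:\mathbb R_+\to[0,\infty]$ be convex with $\varphi_n\ge1$ outside $I_n$. Then $Z$ can be coupled with some $Y$ with law in $\mathcal Q_0$ so that
$$\mathbb P(Y=Z\text{ on }[s_0,T])\ge1-\zeta-\sum_n\mathbb E\varphi_n(Z_{s_n}).\tag{1}$$

*Proof.* Take a grid $s_0=r_0<\dots<r_k=T$ containing all $s_n$. By successive Skorokhod embeddings, interpolate $(Z_{r_j})_j$ by a continuous martingale $B$ on $[s_0,T]$.

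On an independent event of probability $\zeta$, set $\sigma=s_0$. Otherwise, let $\sigma$ be the first time $t$ such that $t\in[s_{n-1},s_n]$ and $B_t\notin I_n$ for some $n$, with $\inf\emptyset=\infty$. By Doob's inequality, $\mathbb P(\sigma>T)$ is at least the right side of (1).

Let $\alpha_j$ be the law of $B_{r_j}$ restricted to $\{\sigma>r_j\}$. The first hypothesis gives $\pi_j:=\mu_{r_j}-\alpha_j\ge0$. Moreover, for all $K$,
$$\mathbb E(B_{r_j\wedge\sigma}-K)^+-\mathbb E(B_{r_{j-1}\wedge\sigma}-K)^+\le c(K,r_j)-c(K,r_{j-1}).\tag{2}$$
Indeed, suppose this step lies in $[s_{n-1},s_n]$. If $K\notin I_n$, the call payoff is affine on $\overline{I_n}$ and the left side vanishes. If $K\in I_n$, optional sampling bounds the left side by $(1-\zeta)(c^Z(K,r_j)-c^Z(K,r_{j-1}))$, and the second hypothesis applies. Rearranging (2) gives
$$\pi_{j-1}+\operatorname{Law}(B_\sigma;\,r_{j-1}<\sigma\le r_j)\preceq\pi_j.\tag{3}$$

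Set $Y_{r_0}=B_{r_0}$ on $\{\sigma>r_0\}$. On the complement, sample $Y_{r_0}$ independently from the normalization of $\pi_0$. At step $j$, first move the paths with $\sigma>r_{j-1}$ to $B_{r_j\wedge\sigma}$. Then move all paths with $\sigma\le r_j$ by a Strassen kernel for (3). This defines a martingale with marginals $\mu_{r_j}$ that agrees with $Z$ on the grid when $\sigma>T$.

Now refine the grid to a countable dense set and take a weak limit of the joint laws. The marginals are fixed, so the martingale property passes to the limit. Agreement on a finite grid is a closed condition, so the probability bound passes to the limit too. Taking right limits gives a càdlàg martingale on $[s_0,T]$, with marginals $\mu_t$ because $c$ is continuous. Finally, concatenate it with an exactly calibrated martingale on $[0,s_0]$. ∎

### 3.2 Recalibration

For a positive random variable $\xi$ of mean one, define
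$$S_\xi f(K)=\mathbb E[\xi f(K/\xi)].$$
Multiplying a price by an independent $\xi$ transforms its call function by $S_\xi$. These operators commute with each other and with $K^2\partial_K^2$.

For $s>0$, let $\beta^s$ be the mean-one variable with values $e^{\pm s}$, and put $v_s=s\tanh(s/2)$. Lemma A.1 provides a mean-one variable $\xi^s$, with a density supported in $[e^{-s},e^s]$, such that
$$\int\big[\mathbb E(x\beta^s-K)^+-(x-K)^+\big]\frac{f(x)}{x^2}\,dx=v_sS_{\xi^s}f(K),\tag{4}$$
$$K^2\partial_K^2S_{\xi^s}f=(S_{\beta^s}f-f)/v_s.\tag{5}$$
Identity (4) is what allows jumps of type $\beta^s$ to cancel an error that has been smoothed by $\xi^s$.

**Proposition 3.2.** Let $\varepsilon^{4/9}\le h\le\eta\le\varepsilon^{2/9}$ and $0<\gamma<1$. Every $X$ with law in $\mathcal Q_\varepsilon$ can be coupled with some $Y$ with law in $\mathcal Q_0$ so that
$$\mathbb E\,d_0(X,Y)\le C_\gamma\Big(h+\frac{\varepsilon}{h\sqrt\eta}+\Big(\eta^2+\frac\varepsilon\eta\Big)^\gamma\Big).$$
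The same bound holds for $\mathbb E\,d(X,Y)$ after adding $C\eta$. The constants do not depend on $h$ or $\eta$.

*Proof.* Let $\rho=c^{\mathbb Q}-c$ be the calibration error of $X$. Put
$$q=tK^2p,\qquad \ell=\log(1/\varepsilon),\qquad B_r(t)=\{K:|\log K|\le r\ell\sqrt t\}.$$
The letter $w$ denotes a quantity of the form $C\ell^C$ that may change from line to line. Note that $q\asymp tc_t$.

Call a mean-one variable $\xi$ a *noise of size $s$ at time $t$* if
$$|\log\xi|\le C\sqrt t,\qquad \mathbb E\exp\big(|\log\xi|/(s\sqrt t)\big)\le C.$$
Lemma A.2 collects the estimates for such noises on the sets $B_r(t)$. All auxiliary variables sampled in Steps 1–3 are independent of each other and of $X$.

*Step 1. Smoothing in strike.* For $n\ge0$, let $t_n=2^{-n}T$ and $h_n=h\sqrt{t_n}$. Sample $\xi_n$ with the law of $\xi^{h_n}$, and a time $\sigma_n$ uniform on $[t_{n+3},t_{n+2}]$. Set
$$M_t=\prod_{n:\,\sigma_n\le t}\xi_n.$$
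This is a martingale with $|\log M_t|\le Ch\sqrt t$. It contains the factor $\xi_n$ whenever $t\ge t_n/4$.

*Step 2. Smoothing in maturity.* Fix a smooth nondecreasing function $A:\mathbb R\to(0,T]$ such that $A(v)=e^v$ near $-\infty$, and $A=T_i$ in a neighborhood of $i$ for $i=1,\dots,N$. Put $a(u)=A(\eta u)$. We use $u\le N/\eta$ as an auxiliary time variable. For $u\le N/\eta+10$,
$$a(u)\asymp e^{\eta u},\qquad a'\lesssim\eta a,\qquad |a''|\lesssim\eta^2a.\tag{6}$$

Let $\tau$ be the $1$-periodic function equal to $\frac14-v$ on $[0,\frac12]$ and to $v-\frac34$ on $[\frac12,1]$. Sample $\omega,\omega'$ uniformly from $[-\frac12,\frac12]$ and define
$$\Lambda(u)=u+\omega'+\tau(u+\omega+\omega'),\qquad a_u=a(\Lambda(u)).$$
The clock $\Lambda$ is continuous and nondecreasing. It is constant on the *resting intervals* $[r_j,r_j+\frac12]$, where $r_j=j-\omega-\omega'$ and $j\in\mathbb Z$.

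For every $u$, the shift $\Lambda(u)-u$ has the law of a sum $\Sigma$ of independent uniform variables on $[-\frac12,\frac12]$ and $[-\frac14,\frac14]$.

*Step 3. Auxiliary jumps.* Put $\theta=C_1\varepsilon/h^2$, where $C_1$ is fixed in Step 4. Since $\varepsilon/h^2\le\varepsilon^{1/9}$, we have $\theta<1$. Declare the path *marked* with probability $\theta$.

Define $n(j)$ by $t_{n(j)+1}<a(j)\le t_{n(j)}$. Sample $\beta_j$ with the law of $\beta^{h_{n(j)}}$, and $U_j$ uniform on $(0,1)$. On marked paths, set
$$\Xi^0_u=\prod_{j:\,r_j+U_j/2\le u}\beta_j.$$
On unmarked paths, set $\Xi^0=1$. By (6),
$$\sum_{i\le j}h_{n(i)}\lesssim\frac h\eta\sqrt{a(j)},\qquad \sum_{i\le j}h_{n(i)}^2\lesssim\frac{h^2}\eta a(j).\tag{7}$$

Let $W_u=M_{a_u}\Xi^0_u$. Conditionally on $\omega,\omega'$ and the mark, this is a noise at time $a_u$. Its size is $h$ on unmarked paths. On marked paths its size is $h/\sqrt\eta\le\varepsilon^{1/9}$, by (7) and Hoeffding's inequality. The same is true if one of the factors is removed or repeated independently.

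The call function of $X_{a_u}W_u$ is $\Gamma+\bar\rho$, where
$$\Gamma(K,u)=\mathbb E[W_u\,c(K/W_u,a_u)],\qquad \bar\rho(K,u)=\mathbb E[W_u\,\rho(K/W_u,a_u)].$$
Only $\bar\rho$ depends on the original model.

*Step 4. Canceling the error by retiming the jumps.* Fix $j$ and write $v(j)=v_{h_{n(j)}}\asymp h^2a(j)$. For $|u-j|\le2$, the variable $W_u$ contains the independent factor $\xi_{n(j)}$. Let $W'_u=W_u/\xi_{n(j)}$ and define the deterministic function
$$f_j(x,u)=-\mathbf 1_{B_3(a(j))}(x)\;\mathbb E[W'_u\,\rho(x/W'_u,a_u)].$$
Then
$$S_{\xi_{n(j)}}f_j(\cdot,u)=-\bar\rho(\cdot,u)\quad\text{on }B_2(a(u)).\tag{8}$$

Conditionally on $\omega'$, the expectation defining $f_j$ depends on $(u,\omega')$ only through $u+\omega'$. By Lemma A.2, it is $O(\varepsilon q(x,a(j)))$. Thus $f_j$ is a moving average, over intervals of length one, of a function with this bound. It is therefore Lipschitz in $u$, and
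$$|f_j|+|\partial_uf_j|\le C\varepsilon q(x,a(j)),\tag{9}$$
with $C$ independent of $\theta$.

At the start of the $j$th resting interval, a marked path is at
$$V_j=X_{a_{r_j}}M_{a_{r_j}}\prod_{i<j}\beta_i.$$
Given $\omega,\omega'$, this variable has a density $p_j$. To bound it below, apply $K^2\partial_K^2$ to its call function. By Lemma A.2, the part coming from $c$ is $(1+o(1))K^2p(K,a(j))$. By (5) and Lemma A.2, the part coming from $\rho$ is $O(\varepsilon/h^2)K^2p(K,a(j))$. Hence
$$v(j)x^2p_j(x)\gtrsim h^2q(x,a(j)),\qquad x\in B_3(a(j)).\tag{10}$$

Fix a smooth function $\phi$ supported in $(0,\frac12)$ with $\int\phi=1$. For $u\in[r_j,r_j+\frac12]$, put
$$F_j(x,u)=2(u-r_j)+\phi(u-r_j)\frac{f_j(x,u)}{\theta\,v(j)x^2p_j(x)},$$
where the fraction is zero outside $B_3(a(j))$. By (9) and (10), the second term has $u$-derivative at most $C/C_1$ in absolute value. Fix $C_1$ so that this is at most $1$. Then $F_j(x,\cdot)$ increases strictly from $0$ to $1$.

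On marked paths, apply the factor $\beta_j$ at the time $F_j(V_j,\cdot)^{-1}(U_j)$ instead of at $r_j+U_j/2$. Call the resulting product $\Xi$, and put
$$\widehat Z_u=X_{a_u}M_{a_u}\Xi_u.$$
Each jump stays within its own resting interval, so none of the variables $V_j$ changes.

The process $\widehat Z$ is a martingale. To see this, condition on $\omega,\omega'$, the mark and all $U_j$. Outside the resting intervals, only the martingale $XM$ moves. Within a resting interval, the path is multiplied by an independent mean-one factor, at a time known at the start of the interval.

Given $\omega,\omega'$, identity (4) shows that retiming changes the call function of a marked path at time $u$ by
$$\theta^{-1}\sum_j\phi(u-r_j)S_{\xi_{n(j)}}f_j(\cdot,u).$$
Marked paths have probability $\theta$, and $\mathbb E\sum_j\phi(u-r_j)=1$. By (8), we conclude that
$$\mathbb E(\widehat Z_u-K)^+=\Gamma(K,u),\qquad K\in B_2(a(u)).\tag{11}$$

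*Step 5. Domination.* Put $\zeta_0=\eta^2+\varepsilon/\eta$ and $\bar a(u)=\mathbb Ea(u+\Sigma)$. By (6), $\bar a=(1+O(\eta^2))a$. Define calendar time $b(u)$ by $b(-\infty)=0$ and
$$b'=(1-\gamma_i)\bar a'+C_2\varepsilon a$$
on the $i$th of the intervals $(-\infty,1/\eta]$, $(1/\eta,2/\eta]$, …, $((N-1)/\eta,N/\eta]$. The constant $C_2$ is fixed below, and the numbers $\gamma_i$ are determined by $b(i/\eta)=T_i$.

By (6), $\gamma_i=O(\zeta_0)$ and $b=(1+O(\zeta_0))a$. In particular, $b$ is an increasing bijection onto $(0,T]$. Set $Z_{b(u)}=\widehat Z_u$ and $Z_0=1$.

Let $K\in B_2(a(u))$. The mean squared size of the noise $W_u$ is at most $h^2+\theta h^2/\eta\lesssim\zeta_0$. Also, $a_u-b(u)=O(\eta b(u))$, and its mean is $O(\zeta_0b(u))$. Lemma A.2(a,b), applied to $K^2p$, therefore gives
$$\Gamma_{KK}(K,u)=(1+O(w\zeta_0))\,p(K,b(u)).\tag{12}$$

The derivative $\partial_u\Gamma$ has three contributions, from the changes of $a_u$, of the law of $M$, and of the law of $\Xi^0$.

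By Lemma A.2(b), the first contribution is
$$(1+O(w\zeta_0))\,\frac{d}{du}\mathbb Ec(K,a_u)=(1+O(w\zeta_0))\,\mathbb E\big[a'(u+\Sigma)\,c_t(K,a(u+\Sigma))\big].$$
The law of $\Sigma$ is symmetric and unimodal, hence a mixture of centered uniform laws. For $0<r\le1$,
$$\int_{-r}^ra'(u+s)\big(a(u+s)-a(u)\big)ds=\Big(\frac{a(u+r)+a(u-r)}2-a(u)\Big)\int_{-r}^ra'(u+s)\,ds.$$
The bracket is $O(\eta^2a(u))$. It follows that
$$\mathbb E\big[a'(u+\Sigma)(a(u+\Sigma)-b(u))\big]=O(\zeta_0)\,b(u)\bar a'(u).$$
By Lemma A.2(a), the first contribution thus equals $(1+O(w\zeta_0))\,\bar a'(u)\,c_t(K,b(u))$.

For the second contribution, at almost every time $t$ exactly one $\sigma_n$ has positive density. That density is $O(1/t)$, and $h_n\asymp h\sqrt t$. By Lemma A.2(b,c), the contribution is $O(h^2)\,\bar a'(u)\,c_t(K,b(u))$.

For the third contribution, the jump times of $\Xi^0$ have density $2$ in the resting intervals. By Lemma A.2(b,c), the contribution is at most
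$$C\theta h^2q(K,a(u))\le CC_1\varepsilon\,a(u)\,c_t(K,b(u)).$$
For small $\varepsilon$, the constant $C$ here does not depend on $C_2$. Fix $C_2\ge CC_1$. Adding the three contributions yields
$$\partial_u\Gamma(K,u)\le(1+w\zeta_0)\,b'(u)\,c_t(K,b(u)).\tag{13}$$

*Step 6. Completion.* Choose $m$ with $t_m\asymp\varepsilon$, so that $m=O(\ell)$. On the period $[t_{n+1},t_n]$, $0\le n<m$, use the interior of $B_1(t_n)$ as the interval in Lemma 3.1. By (11)–(13), the hypotheses of that lemma hold with $\zeta=w\zeta_0$.

Take
$$\varphi_n(x)=e^{-\kappa\ell^2}(x^k+x^{-k}),\qquad k=\kappa\ell/\sqrt{t_n},$$
with a small constant $\kappa>0$. The variable $Z_{t_n}$ is the product of a variable dominated by $\mu_{2t_n}$ in convex order and a factor whose logarithm is $O(\sqrt{t_n})$. Assumption 2.1(2) gives
$$\mathbb E\varphi_n(Z_{t_n})\le C\exp(-\kappa\ell^2+C\kappa^2\ell^2+C\kappa\ell)\le Ce^{-\kappa\ell^2/2}.$$
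We obtain $Y$ with law in $\mathcal Q_0$ that agrees with $Z$ on $[t_m,T]$ outside an event of probability at most $w\zeta_0$.

All moments of $\|X\|$, $\|Z\|$ and $\|Y\|$ are bounded, by convex order and Doob's inequality. On $[0,t_m]$, both $Y$ and $Z$ have expected uniform distance $O(\sqrt\varepsilon)$ from $1$. Hölder's inequality therefore gives
$$\mathbb E\|Y-Z\|\le C_\gamma(\sqrt\varepsilon+\zeta_0^\gamma).\tag{14}$$

*Step 7. Distance to $X$.* Let $\lambda(t)=a_{b^{-1}(t)}$ and $\lambda(0)=0$. This clock is continuous, nondecreasing and independent of $X$. It fixes each $T_i$, and $\|\lambda-\mathrm{id}\|\lesssim\eta$.

The values taken by $\Xi$ are partial products of the $\beta_j$, whatever the jump times are. These products are independent of $X$. By (7) and Doob's inequality,
$$\mathbb E\|Z-X\circ\lambda\|\lesssim h+\theta\frac h{\sqrt\eta}\lesssim h+\frac\varepsilon{h\sqrt\eta}.\tag{15}$$

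The second moment of $\mu_t$ is Lipschitz in $t$, by Assumption 2.1(1,2). The bid and ask constraints hence imply $\mathbb E|X_{T_i}-X_{T_i-}|^2\lesssim\varepsilon$. Lemma A.3 gives
$$\mathbb Ed_0(X,X\circ\lambda)\lesssim\sqrt\varepsilon,\qquad \mathbb Ed_1(X,X\circ\lambda)\lesssim\sqrt\varepsilon+\eta.$$
Finally,
$$\int_0^T(X_{\lambda(t)}-X_t)\,dt=\int_0^T\big(\operatorname{Leb}\{t:\lambda(t)\ge r\}-(T-r)\big)\,dX_r.$$
The integrand on the right is bounded by $\|\lambda-\mathrm{id}\|$, so this integral has $L^2$ norm $O(\eta)$. Combining these bounds with (14), (15) and $\sqrt\varepsilon\le h$ completes the proof. ∎

### 3.3 Convergence Rates

*Proof of Theorem 2.3(i) and Theorem 2.4.* For the first, apply Proposition 3.2 with $h=\eta=\varepsilon^{2/5}$ and $\gamma=3/4$. For the second, take $h=\varepsilon^{4/9}$, $\eta=\varepsilon^{2/9}$ and $\gamma$ close to $1$. In each case, the Lipschitz property of $H$ and $\mathbb EH(Y)\le P_0(H)$ give the price bound. ∎

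*Proof of Corollary 2.5.* Let $\varepsilon=n^{-1}\log n$. Call prices increase with maturity, so a model admissible for $P^{(n)}$ satisfies the bid and ask constraints on $[T/n,T]$. Replace its initial segment by an exactly calibrated one, by concatenation. This moves the path by $O(n^{-1/2})$ in expected uniform distance and yields a model in $\mathcal Q_\varepsilon$. Now apply Theorem 2.3(i). ∎

## 4. Sharpness

Since $\mu_t([2,3])$ is positive and tends to zero as $t\downarrow0$, there is an open rectangle in $(0,\infty)\times(0,T)$ on which $p_t>0$. Choose any point $(K_*,t_*)$ in it, and $0<\iota<1/2$ small enough that the rectangle contains $I_5\times J_5$, where
$$I_k=[K_*-k\iota,K_*+k\iota],\qquad J_k=[t_*-k\iota,t_*+k\iota].$$
On $I_5\times J_5$, the functions $p$, $p_t$ and $c_t$ are bounded away from zero. Constants in this section may depend on this window.

**Proposition 4.1.** For all small $\varepsilon$, there are $\mathbb Q\in\mathcal Q_\varepsilon$ and a payoff $H$ such that
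$$\mathbb E_{\mathbb Q}H-P_0(H)\gtrsim\varepsilon^{2/5}.$$
The model $\mathbb Q$ is exactly calibrated outside the interior of $J_5$. The payoff depends only on the path on $J_5$, and satisfies $|H|\le1$ and $\operatorname{Lip}_{d_S}(H)\le1$.

The next two subsections prove this. Let $\delta$ be a small constant multiple of $\varepsilon^{2/5}$.

### 4.1 A Model with Synchronized Jumps

Call a jump of a path $x$ at time $t$ *synchronized* if
$$t\in J_1,\qquad x_{t-}\in I_1,\qquad |x_t-x_{t-}|=\delta,\qquad \operatorname{dist}(t-x_{t-},2\delta\mathbb Z)\le\delta^2.$$
Such a jump goes from near a crest of the wave $\cos(\pi(x-t)/\delta)$ to near a trough. We construct a model in which, during $J_4$, a path located in $I_5$ moves only by synchronized jumps.

Choose $\Delta\asymp\delta^{5/2}$ with $2\delta/\Delta\in\mathbb N$. Take a grid $(r_j)$ of mesh $\Delta$ that spans $J_4$ and lies in the interior of $J_5$. Designate as *active* a block of consecutive steps inside $J_1$ whose total length is a multiple of $2\delta$ and at least $\iota$.

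Fix a smooth probability density $\chi$ supported in $I_1$. For active $j$, set
$$m_j(x)=\sqrt\delta\,\chi(x)\,\mathbf 1_{\{(r_j-x)\bmod2\delta\,<\,\Delta\}},\qquad \bar m_j(x)=\sqrt\delta\,\chi(x)\frac\Delta{2\delta}.$$
For other $j$, set both to zero. The differences $m_j-\bar m_j$ sum to zero over each active period of length $2\delta$. Their partial sums are bounded by $\sqrt\delta\chi$.

Let $g(y)=\frac12(\delta-|y|)^+$ and define
$$\rho_j=\sum_{i\le j}g*(m_i-\bar m_i),\qquad \nu_j=\mu_{r_j}+\rho_j''(x)\,dx.$$
The function $\rho_j$ is supported in $I_2$ and vanishes before and after the active block. Moreover,
$$|\rho_j|\lesssim\delta^{5/2},\qquad|\rho_j''|\lesssim\sqrt\delta.$$
Thus $\nu_j$ is a probability measure of mean one, with density bounded below on $I_5$.

We pass from $\nu_{j-1}$ to $\nu_j$ as follows. The mass $m_j(x)\,dx$ jumps by $\pm\delta$ with equal probabilities. All other mass in $I_5$ stays in place. It remains to transport $\nu_{j-1}|_{I_5^c}$ to
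$$\nu_j-\nu_{j-1}|_{I_5}-(g*m_j)''\,dx.$$
This measure is nonnegative. Outside $I_5$ it equals $\mu_{r_j}$, and on $I_5$ its density is
$$p(\cdot,r_j)-p(\cdot,r_{j-1})-g*\bar m_j''\ge\Delta(C^{-1}-C\delta^{3/2})\ge0.$$
Its call function exceeds that of $\nu_{j-1}|_{I_5^c}$ by
$$c(\cdot,r_j)-c(\cdot,r_{j-1})-g*\bar m_j.$$
This difference is nonnegative, because $g*\bar m_j$ is $O(\Delta\delta^{3/2})$ and supported in $I_2$. Masses and first moments agree, so Strassen's theorem supplies the remaining kernel.

Keep the process constant between grid times, and concatenate it with exactly calibrated martingales before and after the grid. Call the law $\mathbb Q$. On $[r_j,r_{j+1})$, its call function is $c(\cdot,r_j)+\rho_j$. This lies between $c(\cdot,t-C\delta^{5/2})$ and $c(\cdot,t+C\delta^{5/2})$. By the choice of $\delta$, we have $\mathbb Q\in\mathcal Q_\varepsilon$.

Let $n(x)$ be the number of synchronized jumps of $x$, and let $s(x)$ be their sum. Summing the masses of the $m_j$ and using the symmetry of the jumps gives
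$$\mathbb E_{\mathbb Q}n\asymp\delta^{-1/2},\qquad \mathbb E_{\mathbb Q}s=0,\qquad \mathbb E_{\mathbb Q}s^2=\delta^2\,\mathbb E_{\mathbb Q}n.\tag{16}$$

Let $\mathcal S$ be the set of càdlàg step functions on $J_4$ such that:

- every jump starting in $I_5$ is synchronized;
- $n(x)\le C_3\delta^{-1/2}$;
- all partial sums of the synchronized jumps are at most $\sqrt\delta/8$ in absolute value.

Under $\mathbb Q$, successive opportunities for a synchronized jump are at least $\delta-\Delta$ apart. Each is taken with conditional probability $O(\sqrt\delta)$, and the signs are independent fair coin tosses. For $C_3$ large, the Chernoff and Hoeffding maximal inequalities give
$$\mathbb Q(X|_{J_4}\notin\mathcal S)\le C\exp(-\delta^{-1/2}/C).\tag{17}$$

### 4.2 The Payoff

For $x\in\mathcal S$ and a path $y$, define
$$D(x,y)=\iota\wedge\inf_\lambda\ \sup_{t\in J_4}\big(|\lambda(t)-t|\vee|y_{\lambda(t)}-x_t|\big),$$
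where $\lambda:J_4\to[0,T]$ is continuous and strictly increasing. The function $D(x,\cdot)$ is $1$-Lipschitz for $d_S$ and depends only on $y|_{J_5}$.

Choose a smooth function $\varphi$ with $\varphi(0)=0$, with $\varphi'=0$ on $[3\sqrt\delta,\infty)$, and with
$$\mathbf 1_{[-2\sqrt\delta,2\sqrt\delta]}\le\varphi''\le\mathbf 1_{[-3\sqrt\delta,3\sqrt\delta]}.$$
It is convex, nonincreasing and $6\sqrt\delta$-Lipschitz. It also satisfies $\varphi(z)\le\varphi'(0)z+z^2/2$.

Under exact calibration, the wave has almost no correlation with the marginals. A model with many synchronized jumps must therefore offset them by additional motion. The next lemma quantifies this.

**Lemma 4.2.** There are constants $C_4,C_5$ with the following property. If $Y$ has law in $\mathcal Q_0$, and $X$ is any countably valued random element of $\mathcal S$ on the same probability space, then
$$\mathbb E\Big[\Big(1+\frac{C_4}2\Big)n(X)-\frac{C_4}{\delta^2}\varphi(s(X))\Big]\le C_5\big(1+\delta^{-3/2}\,\mathbb ED(X,Y)\big).$$

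*Proof.* Write $D=D(X,Y)$ and $t_+=\sup J_3$. All stopping times refer to the usual augmentation of the filtration of $Y$. The path $X$ need not be adapted.

*Step 1. The calibration constraint.* Let
$$G(t,y)=\chi_0(y)\cos(\pi(y-t)/\delta),$$
where the smooth cutoff $\chi_0$ equals $1$ on $I_2$ and is supported in $I_3$. Since $Y_t$ has density $p(\cdot,t)$, integration by parts in $t$ gives
$$\mathbb E\int_{J_3}G_t(t,Y_t)\,dt=O(1).\tag{18}$$

Let $\sigma$ be the first time in $J_3$ at which $Y\in I_3$. Let $\sigma'$ be the first subsequent time at which $|Y-Y_\sigma|\ge\sqrt\delta$. Cap both at $t_+$, and put $V=Y_{\sigma'}-Y_\sigma$.

Fix a smooth cutoff $\chi_1$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $C_4$ large, the function
$$\Phi(t,y)=C_4\delta^{-2}\varphi(y-Y_\sigma)-G(t,y)\,\chi_1\big((y-Y_\sigma)/\sqrt\delta\big)$$
is convex in $y$. Its $y$-derivative is bounded. The jump terms
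$$E_t=\Phi(t,Y_t)-\Phi(t,Y_{t-})-\Phi_y(t,Y_{t-})(Y_t-Y_{t-})$$
are nonnegative. Apply Itô's formula on $[\sigma,\sigma']$ and discard the nonnegative continuous second-order term. This gives
$$\mathbb E\sum_{\sigma<t\le\sigma'}E_t\le C_4\delta^{-2}\mathbb E\varphi(V)+C+\mathbb E\int_\sigma^{\sigma'}G_t(t,Y_t)\,dt.$$
On $J_3$, the integrand vanishes before $\sigma$ and is always $O(1/\delta)$. By (18),
$$\mathbb E\sum_{\sigma<t\le\sigma'}E_t\le C_4\delta^{-2}\mathbb E\varphi(V)+C+C\delta^{-1}\mathbb P(\sigma'<t_+).\tag{19}$$

*Step 2. Bounding the right side.* Suppose $D<\iota$. Take a nearly optimal $\lambda$ in the definition of $D$. The path $\widetilde X=X\circ\lambda^{-1}$ is defined on $J_3$, and its synchronized jumps have been moved to times in $J_2$.

Just before each of these jumps, $Y$ lies in $I_2$. Hence they all occur strictly after $\sigma$. If $\sigma<t_+$, then $\widetilde X_\sigma\in I_4$, so they are the only movements of $\widetilde X$ after $\sigma$. Consequently,
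$$\sup_{\sigma\le t\le t_+}|Y_t-Y_\sigma|\le\sqrt\delta/8+2D,\qquad|Y_{t_+}-Y_\sigma-s(X)|\le2D.$$

There are now three cases.

- If $D<\sqrt\delta/8$, then $\sigma'=t_+$ and $|V-s(X)|\le2D$.
- If $\sqrt\delta/8\le D<\iota$, then $|V-s(X)|\le|V|+|s(X)|\le4D$.
- If $D=\iota$, nonnegativity of $Y$ gives $V\ge-\sup I_3$. Thus $\varphi(V)-\varphi(s(X))\le C\sqrt\delta$.

In every case,
$$\varphi(V)\le\varphi(s(X))+C\sqrt\delta\,D,\qquad\mathbf 1_{\{\sigma'<t_+\}}\le8D/\sqrt\delta.\tag{20}$$

*Step 3. Bounding the left side.* Suppose $D<\kappa\delta$, where $\kappa$ is a small constant. Each synchronized jump of $X$ then corresponds to a jump of $Y$ in $(\sigma,\sigma']$ of size $\delta(\pm1+O(\kappa))$. At both ends of this jump, the cutoffs and $\varphi''$ equal $1$.

Before the jump, $G=1+O(\kappa)$ and $G_y=O(\kappa/\delta)$. After it, $G=-1+O(\kappa)$. For $\kappa$ small, therefore,
$$E_t=C_4/2+2+O(\kappa)\ge C_4/2+1.$$
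On the event $D\ge\kappa\delta$, we have $n(X)\le C_3\delta^{-1/2}\le C\delta^{-3/2}D$. In both cases,
$$\sum_{\sigma<t\le\sigma'}E_t\ge(1+C_4/2)\,n(X)-C\delta^{-3/2}D.$$
Together with (19) and (20), this proves the lemma. ∎

*Proof of Proposition 4.1.* Define
$$\Psi(x)=\frac{\delta^{3/2}}{C_5}\Big[\Big(1+\frac{C_4}2\Big)n(x)-\frac{C_4}{\delta^2}\varphi(s(x))\Big],\qquad H(y)=\sup_{x\in\mathcal S}\big(\Psi(x)-D(x,y)\big).$$
On $\mathcal S$ we have $|\Psi|\lesssim\sqrt\delta$. Thus $|H|\le1$, and $H$ inherits the other required properties from $D$.

The Skorokhod space is separable and the functions in the supremum are $1$-Lipschitz. The supremum may hence be restricted to a countable subset of $\mathcal S$. Applying Lemma 4.2 to a measurable choice of near-maximizer gives
$$P_0(H)\le\delta^{3/2}.$$

On the other hand, (16) implies $\mathbb E_{\mathbb Q}\varphi(s)\le\frac12\delta^2\mathbb E_{\mathbb Q}n$. Hence
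$$\mathbb E_{\mathbb Q}\Psi\ge\delta^{3/2}\,\mathbb E_{\mathbb Q}n/C_5\gtrsim\delta.$$
We have $H(X)\ge\Psi(X)$ whenever $X|_{J_4}\in\mathcal S$. The complementary event contributes $o(\delta)$ by (17), since $n=O(1/\delta)$ holds $\mathbb Q$-almost surely. Therefore $\mathbb E_{\mathbb Q}H-P_0(H)\gtrsim\delta\asymp\varepsilon^{2/5}$. ∎

### 4.3 A Single Payoff

*Proof of Theorem 2.3(ii) and (iii).* Part (ii) is Proposition 4.1.

For (iii), choose a sequence of windows as above with disjoint time intervals. In the $k$th window, apply Proposition 4.1 with $\varepsilon_k\le1/k$ so small that the resulting pair $(\mathbb Q_k,H_k)$ satisfies
$$2^{-k}\big(\mathbb E_{\mathbb Q_k}H_k-P_0(H_k)\big)\ge kR(\varepsilon_k).$$
Put $H=\sum_{k\ge1}2^{-k}H_k$. Then $|H|\le1$, $\operatorname{Lip}_{d_S}(H)\le1$, and $P_0(H)\le\sum_j2^{-j}P_0(H_j)$.

Concatenate $\mathbb Q_k$ on the $k$th window with nearly optimal models for $P_0(H_j)$ on finitely many other windows. Use exactly calibrated models elsewhere. The marginals match at all junctions, and the result lies in $\mathcal Q_{\varepsilon_k}$. Letting the number of windows grow gives
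$$P_{\varepsilon_k}(H)\ge2^{-k}\mathbb E_{\mathbb Q_k}H_k+\sum_{j\ne k}2^{-j}P_0(H_j)\ge P_0(H)+kR(\varepsilon_k).\qquad∎$$

## 5. Conclusion

Around a regular mid surface, BAMOT with a continuum of maturities converges to MOT at the exact worst-case rate $\varepsilon^{2/5}$. The loss relative to the square-root rate comes from calibration errors that oscillate in both strike and maturity.

Three questions remain open.

First, we have not determined the optimal exponent for the smaller class in Theorem 2.4. It lies in $[4/9,1/2]$. For the upper limit, add to an exactly calibrated model a final martingale step that moves prices in $[1,2]$ to neighboring points of a grid with mesh a small multiple of $\sqrt\varepsilon$. The new model lies in $\mathcal Q_\varepsilon$, and a Lipschitz sawtooth payoff of $X_T$ gains order $\sqrt\varepsilon$.

Second, our upper bound measures the spread in volatility terms. It does not cover a constant price spread in the far wings.

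Third, we have treated the primal problem only. Superhedging duality for an entire bid and ask surface is not addressed here.

## Appendix A. Technical Results and Proofs

**Lemma A.1.** There is a mean-one variable $\xi^s$, with a density supported in $[e^{-s},e^s]$, such that (4) and (5) hold for every locally bounded measurable $f$ on $(0,\infty)$. Identity (5) holds in the sense of distributions.

*Proof.* Let $g(r)=\mathbb E(\beta^s-r)^+-(1-r)^+$. This function is nonnegative and supported in $[e^{-s},e^s]$. For smooth $F$, we have $\int gF''=\mathbb EF(\beta^s)-F(1)$. Since $\mathbb P(\beta^s=e^s)=1/(1+e^s)$, the choices $F(r)=-\log r$ and $F(r)=r\log r$ give
$$\int g(r)r^{-2}dr=\int g(r)r^{-1}dr=v_s.$$
Thus $g(r)/(v_sr^2)$ is a probability density of mean one. Let $\xi^s$ have this density.

The left side of (4) equals $\int g(K/x)f(x)\,dx/x$, and the substitution $r=K/x$ proves (4). Differentiating (4) twice in $K$ gives (5). ∎

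**Lemma A.2.** Use the notation of the proof of Proposition 3.2. Fix $r>0$, let $t\le T$ and $K\in B_r(t)$, and let $f$ be any of $K^2p$, $q$ and $c_t$. With functions evaluated at $(K,t)$ unless indicated otherwise:

(a) We have $t|f_t|\le wf$. If $t'=(1+O(\eta))t$, then
$$f(K,t')=f+(t'-t)f_t+O(w\eta^2)f.$$

(b) If $\xi$ is a noise of size $s\le\varepsilon^{1/9}$ at time $t$, then
$$S_\xi f=(1+O(ws^2))f,\qquad S_\xi|\rho|\le C\varepsilon q.$$

(c) If $\xi$ has mean one and $|\log\xi|\le Ch\sqrt t$, then $0\le S_\xi c-c\le Ch^2q$.

*Proof.* Assumption 2.1(3) is preserved, up to constants, under multiplication by powers of $K$ and $t$. All strikes involved lie in $B_{r+1}(t)$, where the factor on its right side is at most $w$. Since $w\eta\to0$, Taylor's formula gives (a).

For (b), put $F(y)=e^yf(Ke^{-y},t)$. For $|y|\le C\sqrt t$,
$$|F'(0)|\le wt^{-1/2}F(0),\qquad|F''(y)|\le wt^{-1}e^{w|y|/\sqrt t}F(0).$$
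Since $\mathbb E\xi=1$, we have $|\mathbb E\log\xi|\lesssim\mathbb E\log^2\xi\lesssim s^2t$. As $ws\to0$, Taylor's formula and the exponential moment bound give the first claim.

For the second claim, on $B_{r+1}(t)$ we have
$$|\rho(\cdot,t)|\le c(\cdot,e^\varepsilon t)-c(\cdot,e^{-\varepsilon}t)\le C\varepsilon q(\cdot,t),$$
by (a) and $tc_t\asymp q$. Now apply the first claim to $q$.

For (c), the function $z\mapsto zc(K/z,t)$ has second derivative $K^2z^{-3}p(K/z,t)$. On the range of $\xi$, this lies between $0$ and $Cq/t$. Finally, $\operatorname{Var}\xi\lesssim h^2t$. ∎

**Lemma A.3.** Let $\lambda:[0,T]\to[0,T]$ be continuous and nondecreasing, fixing $0$ and each $T_i$. For a càdlàg path $x$, put $J=\sum_i|x_{T_i}-x_{T_i-}|$. Then
$$d_0(x,x\circ\lambda)\le2J,\qquad d_1(x,x\circ\lambda)\le2J+\|\lambda-\mathrm{id}\|.$$

*Proof.* Given $\kappa>0$, choose a càdlàg step function $z$ with no jump at any $T_i$ and with $\|x-z\|\le J+\kappa$. Let $r_j$ be its jump times and put $r_j'=\min\lambda^{-1}(\{r_j\})$.

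The $r_j'$ are strictly increasing, and they are ordered relative to the $T_i$ in the same way as the $r_j$. Let $\tilde\lambda$ be the piecewise linear homeomorphism that fixes $0$ and the $T_i$ and maps $r_j'$ to $r_j$. Then $z\circ\tilde\lambda=z\circ\lambda$ and $\|\tilde\lambda-\mathrm{id}\|\le\|\lambda-\mathrm{id}\|$. Hence $\|x\circ\tilde\lambda-x\circ\lambda\|\le2J+2\kappa$. Let $\kappa\downarrow0$. ∎

## References

[1] J. Backhoff-Veraguas and G. Pammer. Stability of martingale optimal transport and weak optimal transport. *Ann. Appl. Probab.* 32, 2022.

[2] M. Beiglböck, P. Henry-Labordère and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17, 2013.

[3] M. Beiglböck, B. Jourdain, W. Margheriti and G. Pammer. Approximation of martingale couplings on the line in the adapted weak topology. *Probab. Theory Related Fields* 183, 2022.

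[4] M. Brückerhoff, M. Huesmann and N. Juillet. Shadow martingales: a stochastic mass transport approach to the peacock problem. *Electron. J. Probab.* 27, 2022.

[5] H. Chen, R. Xu and X. Zhang. Entropic martingale optimal transport with Wasserstein relaxed marginal constraints. arXiv:2611.08743, 2026.

[6] Y. Dolinsky and H. M. Soner. Martingale optimal transport in the Skorokhod space. *Stochastic Process. Appl.* 125, 2015.

[7] A. Galichon, P. Henry-Labordère and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. *Ann. Appl. Probab.* 24, 2014.

[8] G. Guo and J. Obłój. Computational methods for martingale optimal transport problems. *Ann. Appl. Probab.* 29, 2019.

[9] G. Guo, X. Tan and N. Touzi. Tightness and duality of martingale transport on the Skorokhod space. *Stochastic Process. Appl.* 127, 2017.

[10] P. Henry-Labordère, X. Tan and N. Touzi. An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint. *Stochastic Process. Appl.* 126, 2016.

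[11] D. Hobson. Fake exponential Brownian motion. *Statist. Probab. Lett.* 83, 2013.

[12] Z. Hou and J. Obłój. Robust pricing–hedging dualities in continuous time. *Finance Stoch.* 22, 2018.

[13] S. Källblad, X. Tan and N. Touzi. Optimal Skorokhod embedding given full marginals and Azéma–Yor peacocks. *Ann. Appl. Probab.* 27, 2017.

[14] B. Liang, M. Nutz, S. Sheng and V. Tissot-Daguette. Bid–ask martingale optimal transport. arXiv:2603.24605, 2026.

[15] G. Lowther. Fitting martingales to given marginals. arXiv:0808.2319, 2008.

[16] F. Mattesini and J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.

[17] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[18] J. Wiesel. Continuity of the martingale optimal transport problem on the real line. *Ann. Appl. Probab.* 33, 2023.
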